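# Predicting Ground State Properties from Accurate Labels: Polylogarithmic Sample Complexity and the Cost of an Unknown Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning algorithms can provably predict ground state properties throughout a gapped phase. Wanner et al. [1] showed that, for a known observable, $2^{\mathrm{polylog}(1/\epsilon)}$ samples give mean squared error $\epsilon$ at every system size $n$. We ask how much can be gained from the accuracy of the training labels. We consider a local observable on a $d$-dimensional lattice, with a unique gapped ground state and unknown interactions that are affine in the parameters. From labels of accuracy $\eta$, we show that $\tilde\Theta(\log^d(1/\eta))$ samples are necessary and sufficient to predict within $3\eta$ on 99% of any distribution, independently of $n$. For product distributions, $2^{\mathcal O(\sqrt{\log(1/\epsilon)})}$ accurate samples give mean squared error $\epsilon$, fewer than any power of $1/\epsilon$. If the observable and its location are unknown and the labels are exact, the sample complexity at small fixed error is $\Theta((\log n)^{d/(d+1)})$, which is sublogarithmic but not constant. The main tool is a count of the ways in which the distant part of a gapped system can affect local properties.

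## I. Introduction

Ground states govern the low-temperature behavior of quantum matter, and computing their properties from the Hamiltonian alone is hard in general. A learning algorithm has a further resource, namely examples from the same phase. Huang et al. [2] proved that polynomially many examples suffice to predict local properties of a gapped family $H(x)$ to fixed mean squared error $\epsilon$. Lewis et al. [3] and Onorati et al. [4] lowered this to $\log(n)2^{\mathrm{polylog}(1/\epsilon)}$, and Šmíd and Bondesan [5] treated long-range and symmetric systems. Che et al. [6] obtained polynomial dependence on $1/\epsilon$ for a constant number of parameters. Wanner et al. [1] removed the dependence on $n$ when the observable is known. They also stated a size-independent guarantee for a neural network that is not told the observable.

The analyses in [1, 3, 4] treat the target as a generic smooth function of the nearby parameters, and their sample bounds do not improve with more accurate labels. Yet labels often come from a numerical solver and carry many digits.

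For a fixed finite system, accuracy clearly helps, since there are finitely many unknown couplings. In the size-independent regime of [1] this is far from clear. Each further digit is sensitive to couplings in a larger region. Moreover, those couplings do not determine the state of the region, because a remote boundary can select among phases. An arbitrary state of the region has quasipolynomially many free entries. This suggests two questions.

**Question 1.** *How many samples does it take to predict a given number of digits of a ground state property, independently of the system size?*

**Question 2.** *Can accurate labels replace knowledge of the observable?*

We answer both for a local observable, a unique ground state, and affine dependence on the parameters. All interactions are unknown to the learner.

**Theorem 1 (Informal).** *If the location of the observable is known, then $\tilde\Theta(\log^d(1/\eta))$ labels of accuracy $\eta$ are necessary and sufficient to predict within $3\eta$ on 99% of an arbitrary distribution. For product distributions, $2^{\mathcal O(\sqrt{\log(1/\epsilon)})}$ sufficiently accurate labels give mean squared error $\epsilon$.*

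Thus $k$ digits cost about $k^d$ samples, where the bound of [1] is $2^{\mathrm{poly}(k)}$. The polylogarithmic bound fails if any of our three restrictions is dropped.

**Theorem 2 (Informal).** *If the observable and its location are unknown, the parameters are uniformly random, and the labels are exact, then the sample complexity at small fixed error is $\Theta((\log n)^{d/(d+1)})$.*

In particular, constant sample complexity is impossible for an unknown observable. This contradicts the neural network guarantee of [1] as it is stated there (Section III C).

Our starting point is that a gapped ground state can be read from a single copy. This is due to Farhi et al. [7]. Chen and King [8] showed that the readout can be done on a local patch with almost no disturbance, and Wada and Yoshioka [9] studied many observables at once. Our learners are classical, and we use this readout only within proofs. Together with a dimension bound of the Holevo–Nayak type [10], it shows that the exterior of a patch of $V$ qubits has only $\mathcal O(V)$ bits of influence on the labels, even at precision exponentially small in the patch radius. For general states, the corresponding quantity in Aaronson's learning theorem [11] is $V/\eta^2$.

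## II. Preliminaries

### A. Problem statement

The $n$ qubits occupy a cube $\Lambda\subset\mathbb Z^d$. We write $|j-u|$ for the sup-distance and $B_u(r)$ for a ball in $\Lambda$. For $x\in[-1,1]^m$ with $m=qn$, let

$$H(x)=\sum_{j\in\Lambda}h_j(\vec x_j),\qquad h_j(\vec x_j)=h_{j,0}+\sum_{a=1}^q x_{j,a}h_{j,a}.$$

We make the following assumptions.

- **(a) Hamiltonian.** Each $h_{j,a}$ is Hermitian, acts on $B_j(r_0)$, and has norm at most $1$.
- **(b) Ground state.** For every $x$, $H(x)$ has a unique ground state $\rho(x)$ and a gap of at least $\gamma\in(0,1]$.
- **(c) Observable.** $O$ is Hermitian, acts on $B_u(r_0)$ for some site $u$, and has norm at most $1$.

Let $\mathcal F_u$ be the set of all functions $f(x)=\operatorname{tr}(O\rho(x))$ that arise in this way, and let $\mathcal F=\bigcup_u\mathcal F_u$.

The training data are $\{(x_\ell,y_\ell)\}_{\ell=1}^N$, where the $x_\ell$ are drawn independently from a distribution $\mathcal D$ and $|y_\ell-f(x_\ell)|\le\eta$. As in [1], $N$ counts labelled parameter settings, not the measurements or computation behind each label. A function $h^*$ is *consistent* if $|h^*(x_\ell)-y_\ell|\le\eta$ for all $\ell$. The target itself is always consistent.

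We call $\mathcal D$ *regular* if it has a density $\prod_jg_j(\vec x_j)$, where each $g_j$ is positive and continuously differentiable and all partial derivatives of $\log g_j$ are bounded by a constant $G$. This is the product assumption of [1], made uniform in $j$.

Constants $C,c>0$ may change from line to line and depend only on $d,q,r_0,\gamma,G$. For lower bounds we take $r_0\ge1$ and $\gamma\le1/2$.

### B. Review of previous algorithm

The first algorithm of [1] discretizes the parameters near each term of $O$ and runs ridge regression on the indicators of the resulting cells.

**Theorem 3 (Theorem 4 in [1]).** *If $O$ is known and $\eta\le\epsilon$, then $N=\log(1/\delta)2^{\mathrm{polylog}(1/\epsilon)}$ samples give $\mathbb E_{x\sim\mathcal D}|h^*(x)-f(x)|^2\le\epsilon$ with probability at least $1-\delta$.*

That theorem also allows Lipschitz terms, degenerate ground spaces, and sums of local observables. The numerical experiments in [1] use affine terms, two-site observables, and numerically computed labels.

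## III. Main results

### A. Polylogarithmic sample complexity

Our first guarantee says that every gapped model that fits the data also predicts well.

**Theorem 4 (Polylogarithmic sample complexity).** *Let $0<\eta,\beta,\delta<1/e$ and $\lambda=\log(1/(\eta\beta))$. Let $f\in\mathcal F_u$, let $\mathcal D$ be arbitrary, and suppose that*

$$N\ge\frac C\beta\Big(\lambda^d\log\frac\lambda\beta+\log\frac1\delta\Big).$$

*Then, with probability at least $1-\delta$, every consistent $h^*\in\mathcal F_u$ satisfies*

$$\Pr_{x\sim\mathcal D}\big[\,|h^*(x)-f(x)|>3\eta\,\big]\le\beta.\tag{1}$$

*Conversely, let $\eta\le c$, $\beta\le1/8$ and $n\ge\log^d(1/\eta)$. Any algorithm that achieves (1) with probability $2/3$ for all $f$ and $\mathcal D$ needs $N\ge c\beta^{-1}\log^d(1/\eta)$, even with exact labels and known $O$.*

For fixed $\beta$ and $\delta$, the two bounds differ by a factor of order $\log\log(1/\eta)$. Theorem 4 does not say how to find a consistent model. For about one more logarithm there is an explicit algorithm, which also tolerates adversarial inputs.

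**Theorem 5 (Explicit algorithm).** *There is a classical algorithm that, given $u$ and $\eta$, predicts $f(x_\ell)$ before seeing $y_\ell$, along an arbitrary infinite sequence $x_1,x_2,\dots$. Its error exceeds $3\eta$ in at most $\mathcal O(\log^{d+1}(1/\eta))$ rounds. Each round takes time $2^{\mathcal O(\log^{d+1}(1/\eta))}$, independently of $n$.*

These bounds do not follow from counting the nearby couplings. That count is unchanged if degeneracy is allowed, but the conclusion then fails.

**Proposition 1 (Degenerate ground spaces).** *Let $d=2$ and let $r_0$ be a large enough constant. Allow a degenerate ground space below the gap, and let $\rho(x)$ be the uniform mixture over it. For large $n$, achieving (1) with $\beta=1/8$ requires $\Omega(\eta^{-c})$ samples.*

Lipschitz terms, or sums of local observables, each force $\Omega(1/\eta)$ samples (Appendix D 3).

#### Proof ideas

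Fix the couplings in a patch of radius $\mathcal O(\log(1/\eta))$ around $u$. For each $x$ we build an operator $A(x)$ on the patch for which the ground state at $x=0$ is an approximate eigenvector, with eigenvalue $f(x)$. One copy of the patch therefore reveals $f$ at all training and test points together. A system of dimension $D$ cannot reliably reveal more than $2D$ different answers. It then remains to account for the couplings inside the patch, which we do by polynomial interpolation.

### B. Mean squared error for product distributions

Guarantee (1) says nothing about a set of probability $\beta$, and shrinking that set costs $1/\beta$ samples. Under the product assumption, we can shrink it by using more digits instead.

**Theorem 6 (Subpolynomial sample complexity).** *Let $\mathcal D$ be regular, $f\in\mathcal F_u$, and $0<\epsilon,\delta<1/e$. There are $\eta$ and $N$, independent of $f$ and $n$, with*

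$$\log(1/\eta)=2^{\mathcal O(\sqrt{\log(1/\epsilon)})},\qquad N=2^{\mathcal O(\sqrt{\log(1/\epsilon)})}+\mathcal O(\log(1/\delta)),$$

*such that, with probability at least $1-\delta$, every consistent $h^*\in\mathcal F_u$ has $\mathbb E_{x\sim\mathcal D}|h^*(x)-f(x)|^2\le\epsilon$.*

With exact labels, the mean squared error therefore decays like $N^{-c\log N}$, uniformly in $n$.

The proof shows that ground state properties are holomorphic in a Euclidean tube whose width does not depend on the number of parameters. Smallness of $h^*-f$ on a set of probability $1/2$ then spreads to Euclidean distance $t$, at the cost of a factor $e^{\mathcal O(t)}$ in the number of digits. By concentration of measure, $t=\mathcal O(\sqrt{\log(1/\epsilon)})$ is enough.

### C. The cost of an unknown observable

**Theorem 7 (Unknown observable).** *Let $\mathcal D$ be regular, $f\in\mathcal F$, and $0<\epsilon,\delta<1/e$. There are $\eta$ and $N$, independent of $f$, with*

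$$\log(1/\eta)=\mathcal O_\epsilon\big(\log^{1/(d+1)}(n/\delta)\big),\qquad N=\mathcal O_\epsilon\big(\log^{d/(d+1)}(n/\delta)\big),$$

*such that, with probability at least $1-\delta$, every consistent $h^*\in\mathcal F$ satisfies $|h^*(x)-f(x)|\le\epsilon$ for all $x$.*

*Conversely, there is a constant $\epsilon_0>0$ with the following property for uniform $\mathcal D$ and large $n$. Any algorithm that achieves mean squared error $\epsilon_0$ with probability $2/3$ for all $f\in\mathcal F$ needs $N\ge c(\log n)^{d/(d+1)}$, even with exact labels. With labels of accuracy $\eta<1/e$, it needs $N\ge c\log n/\log(1/\eta)$.*

The exponent has a simple origin. The nearest $N$ unknown couplings lie within distance about $N^{1/d}$ of the observable. They can mask all but the first $\mathcal O(N^{1/d})$ digits of $N$ labels. The remaining $\mathcal O(N^{1+1/d})$ digits must identify one site among $n$.

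The last statement shows that the factor $\log n$ in [3] is necessary at fixed label accuracy. The lower bounds also show that Theorem 5 of [1] cannot hold for every network that meets its training conditions. Such networks exist by Theorem 6 of [1], so a search for one would be a learner with $N$ independent of $n$. The concentration argument in Appendix C 3 of [1] treats the last-layer weights as independent of the training points, whereas training selects them using those points. The known-observable result of [1], quoted above as Theorem 3, is unaffected.

## IV. Discussion

We have shown that accurate labels change the sample complexity of ground state prediction in both the precision and the system size. For a known location, the cost is essentially the volume of the region that affects the desired digits. For an unknown location, accuracy lowers the cost from $\log n$ to $(\log n)^{d/(d+1)}$, and no further.

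Several questions remain. We have no matching lower bound for Theorem 6, so polylogarithmically many exact samples may suffice in mean square. Theorems 4, 6 and 7 bound the number of samples only, and finding a consistent gapped model may be computationally hard. It would also be interesting to know whether a trained neural network can attain these rates.

# Appendices

Appendix A collects known tools. Appendix B proves the upper bounds for arbitrary distributions, Appendix C treats product distributions, and Appendix D proves the lower bounds.

## Appendix A: Preliminaries

### 1. Standard results

**Perturbation theory [12].** Let $H$ have a unique ground state of energy $E$ and a gap of at least $\gamma$. For any matrix $W$ with $\|W\|\le\gamma/8$, the Riesz projector

$$\Pi(W)=\frac1{2\pi i}\oint_{|\omega-E|=\gamma/2}(\omega-H-W)^{-1}\,d\omega$$

has rank one, has norm at most $4/3$, and is holomorphic in $W$. Hence

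$$|\operatorname{tr}(O\,\Pi(W))|\le\tfrac43\|O\|.\tag{A1}$$

For Hermitian $W$, it projects onto the ground state of $H+W$, whose gap is at least $3\gamma/4$. In particular, each $f\in\mathcal F$ extends holomorphically, with modulus at most $4/3$, to the complex $\ell_1$-neighborhood of radius $\gamma/8$ of $[-1,1]^m$.

**Lieb–Robinson bound [13].** Let $H=\sum_jh_j$, where $h_j$ acts on $B_j(r_0)$ and $\|h_j\|\le q+2$. Let $A$ act on $B_j(r_0)$, and let $H'$ be a partial sum of $H$ that contains every $h_i$ with $|i-j|\le r$. Then, for a constant $v$,

$$\|e^{itH}Ae^{-itH}-e^{itH'}Ae^{-itH'}\|\le C\|A\|e^{v|t|-r}.\tag{A2}$$

**Sign patterns [14].** Any $s$ real polynomials of degree at most $k\ge1$ in $p$ variables realize at most $(8eks)^p$ patterns in $\{-,0,+\}^s$.

**Concentration [15].** Consider a product of probability measures on convex domains. Suppose each has a density proportional to $e^{-U-U'}$, where $\operatorname{Hess}U\ge I$ and the oscillation of $U'$ is bounded by a constant. Then every set $\mathcal A$ of probability at least $1/2$ satisfies

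$$\Pr[\operatorname{dist}_2(\cdot,\mathcal A)>t]\le Ce^{-ct^2},\tag{A3}$$

whatever the number of factors. This combines the Bakry–Émery, Holley–Stroock and Herbst theorems with tensorization.

### 2. Local operators with the ground state as an eigenvector

A *gapped path* is a family $H_s=\sum_jh_j(s)$, $s\in[0,1]$, with a unique ground state $\psi_s$ and a gap of at least $\gamma/2$. Its terms are affine in $s$, act on $B_j(r_0)$, and have norm at most $q+2$.

For $r\ge1$, let $\phi_r$ be the centered Gaussian density of variance $r$, and let $w_r(t)=\operatorname{sgn}(t)\int_{|t|}^\infty\phi_r$. Define

$$\mathcal T_H(A)=\int\phi_r(t)\,e^{itH}Ae^{-itH}dt,\qquad \mathcal W_H(A)=\int w_r(t)\,e^{itH}Ae^{-itH}dt.$$

The following lemma combines quasi-adiabatic continuation [16, 17] with the filtered observable used in [8].

**Lemma 1.** *Let $H_s$ be a gapped path, and let $O$ satisfy (c).*

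*(i) If only terms with $|j-u|>r$ depend on $s$, then $|\langle O\rangle_1-\langle O\rangle_0|\le Ce^{-cr}$.*

*(ii) Suppose that only terms with $|j-u|\le r$ depend on $s$. Put $H'_s=\sum_{|j-u|\le2r}h_j(s)$, and define*

$$\dot U_s=i\,\mathcal W_{H'_s}(\dot H)\,U_s,\qquad U_0=I,\qquad A=U_1^\dagger\,\mathcal T_{H_1'}(O)\,U_1.\tag{A4}$$

*Then $A$ is Hermitian, acts on $B_u(2r+r_0)$, and satisfies $\|(A-\langle O\rangle_1)\psi_0\|\le Ce^{-cr}$.*

*Proof.* Let $R_s$ be the inverse of $H_s-E_s$ on $\psi_s^\perp$, extended by zero, where $E_s$ is the ground energy. Choose phases so that $\dot\psi_s=-R_s\dot H\psi_s$. The Fourier transforms of $\phi_r$ and $w_r$ are $e^{-r\omega^2/2}$ and $i(1-e^{-r\omega^2/2})/\omega$. The gap therefore gives, for every operator $B$,

$$\|(\mathcal T_{H_s}(B)-\langle B\rangle_s)\psi_s\|+\|R_sB\psi_s+i\mathcal W_{H_s}(B)\psi_s\|\le Ce^{-cr}\|B\|.$$

Suppose $B$ acts on $B_j(r_0)$. Removing terms farther than $r$ from $j$ changes either filter by at most $Ce^{-cr}\|B\|$. This follows from (A2) for $|t|\le r/(2v)$, and from the Gaussian tail for larger $|t|$.

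(i) We may assume $r>2r_0+1$. We have

$$\frac d{ds}\langle O\rangle_s=-2\operatorname{Re}\sum_{|j-u|>r}\langle OR_s\dot h_j\rangle_s.$$

For the $j$th summand, use the filter parameter $r_j=|j-u|-2r_0-1$. Up to an error $Ce^{-cr_j}$, the summand is $i\langle[O,\mathcal W(\dot h_j)]\rangle_s$, with the Hamiltonian truncated at distance $r_j$ from $j$. This commutator vanishes because the supports are disjoint. Summing the errors proves (i).

(ii) There are $\mathcal O(r^d)$ varying terms, so $\|\frac d{ds}(U_s^\dagger\psi_s)\|\le Cr^de^{-cr}$. Hence $\|U_1\psi_0-\psi_1\|\le Ce^{-cr}$. We also have $\|(\mathcal T_{H'_1}(O)-\langle O\rangle_1)\psi_1\|\le Ce^{-cr}$, and the claim follows. ∎

Below, $\chi(x)$ denotes $x$ with $\vec x_j$ set to zero for all $|j-u|>r$.

## Appendix B: Polylogarithmic sample complexity

### 1. Counting the possible labels

**Lemma 2 (Dimension bound).** *Let $A_1,\dots,A_M$ be Hermitian matrices on $\mathbb C^D$, and let $\tau>0$. Call $a\in\mathbb R^M$ readable if some density matrix $\sigma$ satisfies*

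$$\operatorname{tr}\big(\sigma(A_i-a_i)^2\big)\le\Big(\frac{\tau}{4\pi M}\Big)^2\quad\text{for all }i.$$

*Then the readable vectors are covered by $2D$ sup-norm balls of radius $\tau$.*

*Proof.* Prepare $M$ pointers, each with wave function $\varphi(t)=\sqrt{2/\tau}\cos(\pi t/\tau)$ supported on $|t|\le\tau/2$. The momentum operator satisfies $\|\hat p\varphi\|=\pi/\tau$. Apply $e^{-iA_1\otimes\hat p_1},\dots,e^{-iA_M\otimes\hat p_M}$ in order, and measure the pointer positions. This defines a measurement on $\mathbb C^D$ that does not depend on $a$.

Let $a$ be readable, and let $\Psi$ purify the corresponding $\sigma$. Then

$$\|e^{-iA_i\otimes\hat p}\,\Psi\otimes\varphi-\Psi\otimes\varphi(\cdot-a_i)\|\le\|(A_i-a_i)\Psi\|\,\|\hat p\varphi\|\le\frac1{4M}.$$

By telescoping, the final state is within $1/4$ of $\Psi\otimes\bigotimes_i\varphi(\cdot-a_i)$. So the outcome lies in the open cube of side $\tau$ centered at $a$ with probability at least $1/2$. The positive operator $E_a$ of this event therefore has trace at least $1/2$.

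If readable vectors are pairwise more than $\tau$ apart, their cubes are disjoint, so $\sum_aE_a\le I$. There are thus at most $2D$ of them, and a maximal such family gives the cover. ∎

**Theorem 8 (Structure of the labels).** *Fix $u$, points $x_1,\dots,x_M$, and $\eta<1/e$. Let $L=\log(C_0M/\eta)$ for a large constant $C_0$. There is a collection of at most $\exp(CL^d\log L)$ polynomial maps $Q:\mathbb R^p\to\mathbb R^M$, with $p\le CL^d$ and degree at most $CL$, that has the following property. For every $f\in\mathcal F_u$, some $Q$ and some $t\in\mathbb R^p$ satisfy $|f(x_i)-Q_i(t)|\le\eta/2$ for all $i$.*

*Proof.* Let $r=\lceil C_1L\rceil$, where $C_1$ is chosen below.

*Step 1: rounding.* Expand each $h_{j,a}$ with $|j-u|\le2r$ in Pauli operators on $B_j(r_0)$. The coefficients lie in $[-1,1]$. Choose an integer $p_0=\mathcal O(r^d)$ that exceeds their number, and round each of them to a multiple of $\gamma/(16p_0^3)$. There are $\exp(\mathcal O(r^d\log r))$ possible outcomes. Fix one outcome, and consider any family $H$ that produces it.

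Let $z$ be a vector indexed by the coefficients with $|j-u|\le r$. Define $\tilde H(x;z)$ as the sum of the following terms:

- for $|j-u|\le r$, the term with the rounded coefficients plus $z$, evaluated at $\vec x_j$;
- for $r<|j-u|\le2r$, the rounded term, evaluated at $0$;
- for $|j-u|>2r$, the term $h_j(0)$.

If $\|z\|_1\le\gamma/16$, then $\|\tilde H(x;z)-H(\chi(x))\|\le\gamma/8$. For a Pauli operator $P$ on $B_u(r_0)$, let $F_P(x;z)$ be its ground state expectation in $\tilde H(x;z)$. By (A1), this extends holomorphically to the complex ball $\|z\|_1\le\gamma/16$, with modulus at most $4/3$.

The true coefficients correspond to a point $z^*$ of the real ball $Z=\{\|z\|_1\le\gamma/(16p_0^2)\}$. Write $O=\sum_P\alpha_PP$, where $|\alpha_P|\le1$. Lemma 1(i), applied to the segments from $H(x)$ to $H(\chi(x))$ and from there to $\tilde H(x;z^*)$, gives

$$\Big|f(x)-\sum_P\alpha_PF_P(x;z^*)\Big|\le Ce^{-cr}.\tag{B1}$$

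*Step 2: interpolation.* Let $k=\lceil L/\log p_0\rceil$. The polynomials in $z$ of degree at most $k$ form a space of dimension $T\le p_0^k\le p_0e^L$. Choose nodes $z_1,\dots,z_T\in Z$ that maximize the modulus of the Vandermonde determinant. By Cramer's rule, the associated Lagrange polynomials satisfy $|b_\nu|\le1$ on $Z$.

By Cauchy's estimate, the Taylor polynomial of degree $k$ approximates $F_P(x;\cdot)$ on $Z$ within $p_0^{-2k}$. Interpolation reproduces that polynomial. Hence, for $z\in Z$,

$$\Big|F_P(x;z)-\sum_\nu F_P(x;z_\nu)b_\nu(z)\Big|\le(1+T)p_0^{-2k}\le2e^{-L}.\tag{B2}$$

*Step 3: reading the nodes.* The segment from $\tilde H(0;0)$ to $\tilde H(x_i;z_\nu)$ stays within $\gamma/8$ of $H(s\chi(x_i))$, so it is a gapped path. Lemma 1(ii) supplies operators $A_{i,P,\nu}$ on a space of dimension $D=2^{\mathcal O(r^d)}$. These operators depend on $H$ only through the rounded coefficients. The single ground state of $\tilde H(0;0)$ is an approximate eigenvector of all of them, with eigenvalues $F_P(x_i;z_\nu)$ and error $Ce^{-cr}$.

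Apply Lemma 2 to these $M'=\mathcal O(MT)$ operators with $\tau=e^{-L}/T$. We have $\tau/(4\pi M')\ge ce^{-4L}p_0^{-2}$. So the vector $(F_P(x_i;z_\nu))_{i,P,\nu}$ is readable once $C_1$ is large. It lies within $\tau$ of one of $2D$ fixed vectors $a$, whatever the rest of the Hamiltonian is.

For each such $a$, define

$$Q_i(z,\alpha)=\sum_{P,\nu}\alpha_P\,a_{i,P,\nu}\,b_\nu(z).$$

By (B1) and (B2), $|f(x_i)-Q_i(z^*,\alpha)|\le Ce^{-L}$, where $C$ does not depend on $C_0$. This is at most $\eta/2$ for large $C_0$. The total number of maps is $2D\exp(\mathcal O(r^d\log r))$. ∎

### 2. Prediction error bound

We now apply the double sampling argument of [18].

**Lemma 3.** *Fix $f\in\mathcal F$, a site $u$, $\kappa\in(0,1)$, and an integer $M>N$. Let $L$ be as in Theorem 8. Call $f'\in\mathcal F_u$ bad if $\Pr_{x\sim\mathcal D}[|f'(x)-f(x)|\le3\eta]\le\kappa$. The probability that some bad $f'$ is consistent is at most*

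$$2\exp\big(CL^d\log(LM)\big)\,(s/M)^N,\qquad s=N+1+\kappa(M-N).$$

*Proof.* A consistent $f'$ is within $2\eta$ of $f$ at the training points. Suppose a bad $f'$ has this property, and draw $M-N$ further points. A binomial median is at most the mean plus one. So, with probability at least $1/2$, at most $\kappa(M-N)+1$ of the new points satisfy $|f'-f|\le3\eta$.

In that case, take $Q$ and $t$ for $f'$ from Theorem 8. The set

$$S=\{i:|Q_i(t)-f(x_i)|\le5\eta/2\}$$

contains every training index and has size at most $s$.

Condition on the $M$ points up to order. By Theorem 8 and the bound on sign patterns, at most $\exp(CL^d\log(LM))$ sets $S$ can occur. The training indices form a uniformly random $N$-subset. They lie in a given set of size at most $s$ with probability at most $(s/M)^N$. A union bound finishes the proof. ∎

*Proof of the upper bound in Theorem 4.* Take $\kappa=1-\beta$ and $M=2N$. For $N\ge2/\beta$ we have $s/M\le e^{-\beta/4}$. Write $\beta N=t\lambda^d\log(\lambda/\beta)$ with $t\ge1$. Then

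$$L=\mathcal O(\lambda+\log t),\qquad\log(LM)=\mathcal O(\log(\lambda/\beta)+\log t).$$

It follows that $CL^d\log(LM)\le C'\beta N(1+\log t)^{d+1}/t$. This is at most $\beta N/8$ when $t$ exceeds a constant. The failure probability is then at most $2e^{-\beta N/8}\le\delta$. ∎

### 3. An explicit algorithm

The algorithm adapts Aaronson's postselection learner [19]. Let $r=\lceil C\log(1/\eta)\rceil$ for a large $C$. Let $\theta$ run over a grid of spacing $e^{-r}$ for the Pauli coefficients of $O$ and of the terms within distance $2r$ of $u$.

Define $A_\theta(x)$ by (A4), for the segment from parameter $0$ to parameter $\chi(x)$. This formula uses only $\theta$ and $x$, and it makes sense without a gap. Put $A(x)=\bigoplus_\theta A_\theta(x)$, a matrix of dimension $D=2^{\mathcal O(r^{d+1})}$.

> **Algorithm 1.** Start with $X=I$. In each round:
>
> 1. Given $x$, predict a median $\hat y$ of the outcome of measuring $A(x)$ in the state $XX^\dagger/\operatorname{tr}(XX^\dagger)$.
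> 2. Given $y$, if $|\hat y-y|>2\eta$, replace $X$ by $\Pi X$, where $\Pi$ is the spectral projector of $A(x)$ on $[y-2\eta,y+2\eta]$.

*Proof of Theorem 5.* A round without an update has error at most $3\eta$. In an update, the interval lies strictly on one side of a median. So $\operatorname{tr}(XX^\dagger)$ drops by a factor of at least $2$.

Round the true coefficients to the nearest $\theta$, keeping the distant terms. By (A1) and Cauchy's estimate, the family stays gapped and $f$ changes by at most $Cr^de^{-r}$. Let $\Psi$ be the ground state of the rounded family at $x=0$, placed in block $\theta$. By both parts of Lemma 1,

$$\|(A(x)-f(x))\Psi\|\le\zeta:=Ce^{-cr}\quad\text{for every }x.$$

Each update interval contains $[f(x)-\eta,f(x)+\eta]$, so $\|(I-\Pi)\Psi\|\le\zeta/\eta$.

Suppose that $K=\lceil\log_2D\rceil+3$ updates occur. Then $\operatorname{tr}(XX^\dagger)\le1/8$. However, $\|X\Psi-\Psi\|\le K\zeta/\eta\le1/2$ by the choice of $r$. Hence $\operatorname{tr}(XX^\dagger)\ge\|X\|^2\ge1/4$, a contradiction.

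The argument also applies to any Hermitian matrix within $\zeta$ of $A(x)$. Each round therefore needs only numerical linear algebra in dimension $D$. ∎

## Appendix C: Prediction on product distributions

### 1. Analyticity in a Euclidean tube

The next lemma replaces the $\ell_1$-neighborhood from (A1) by an $\ell_2$-neighborhood. Its first step is a sum-rule estimate, related to the extensivity of the fidelity susceptibility [20]. Approximate analyticity of local expectations is studied in [21]. The cosine below acts coordinatewise.

**Lemma 4.** *There is a constant $\rho_0>0$ such that, for every $f\in\mathcal F$, the function $\vartheta\mapsto f(\cos\vartheta)$ extends holomorphically to $\{\vartheta\in\mathbb C^m:\|\operatorname{Im}\vartheta\|_2<\rho_0\}$, with modulus at most $4$.*

*Proof.* Write $H(x+z)=H(x)+V(z)$ with $V(z)=\sum_iz_iV_i$. Let $E(x)$ be the ground energy and $R$ the reduced resolvent. For real $a$, second-order perturbation theory and $R\le(H-E)/\gamma^2$ give

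$$-\partial_a^2E=2\langle V(a)RV(a)\rangle\le\gamma^{-2}\big\langle[V(a),[H,V(a)]]\big\rangle\le C_2\|a\|_2^2.$$

The last step holds because $[V_i,[H,V_{i'}]]$ is bounded and vanishes unless the two sites are within distance $4r_0$.

Fix $x$. Put $\Delta=H(x)-E(x)$, $S=(\Delta+\gamma)^{-1/2}$ and $\bar V(z)=V(z)-\langle V(z)\rangle$. If both points $x\pm a$ lie in the cube, then

$$H(x)\pm V(a)\ge E(x\pm a)\ge E(x)\pm\langle V(a)\rangle-C_2\|a\|_2^2.$$

If also $C_2\|a\|_2^2\le\gamma$, this gives $\pm\bar V(a)\le\Delta+\gamma$, that is,

$$\|S\bar V(a)S\|\le1.\tag{C1}$$

Now let $x=\cos\vartheta$ with $\vartheta$ real, and let $z$ be complex with $\|z\|_2<\rho_0\le1$. Then

$$|\cos(\vartheta_i+z_i)-x_i+z_i\sin\vartheta_i|\le|z_i|^2.$$

Set $a_i=-32z_i\sin\vartheta_i$ if $64|z_i|\le|\sin\vartheta_i|$, and $a_i=0$ otherwise. In the second case $|z_i\sin\vartheta_i|\le64|z_i|^2$. Thus $\cos(\vartheta+z)-x=a/32+b$, where

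$$|a_i|\le\tfrac12\sin^2\vartheta_i\le1-|x_i|,\qquad\|a\|_2\le32\rho_0,\qquad\|b\|_1\le65\rho_0^2.$$

For small $\rho_0$, (C1) applies to the real and imaginary parts of $a$. So $W=\bar V(\cos(\vartheta+z)-x)$, which is holomorphic in $z$, satisfies

$$\|SWS\|\le\frac1{16}+\frac{130\rho_0^2}\gamma\le\frac18.$$

On the circle $|\omega|=\gamma/2$, the inverse of $S(\Delta-\omega)S$ has norm at most $4$. A Neumann series then gives $\|(\Delta+W-\omega)^{-1}\|\le8/\gamma$. The Riesz projector $\Pi$ of $\Delta+W$ for this circle is therefore holomorphic in $z$ and has norm at most $4$.

The same bounds hold along $\Delta+sW$, $s\in[0,1]$, so no eigenvalue crosses the circle. Hence $\Pi$ has rank one, and for real $z$ it is the ground state projector. Thus $\operatorname{tr}(O\Pi)$ extends $f(\cos\cdot)$ to the ball around $\vartheta$. Extensions on overlapping balls agree because they agree at real points. ∎

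### 2. Propagation of smallness

The next lemma is a classical two-constants estimate, followed by the ray argument of [22]. See [23] for related dimension-free bounds.

**Lemma 5.** *Let $t\ge1$, $0<\eta<1$ and $0<\mu\le1$.*

*(i) Let $F$ be holomorphic with $|F|\le1$ at distance less than $1$ from $[0,t]\subset\mathbb C$. If $|F|\le\eta$ on a fraction $\mu$ of $[0,t]$, then $|F|\le\eta^\alpha$ on $[0,t]$, where $\alpha=e^{-Ct}/\log(8e/\mu)$.*

*(ii) Let $K\subset\mathbb R^{\tilde m}$ be a box of $\ell_1$-diameter at most $t\gamma/8$. Let $F$ be holomorphic with $|F|\le1$ in its complex $\ell_1$-neighborhood of radius $\gamma/8$. If $|F|\le\eta$ on a fraction $\mu$ of $K$, then $|F|\le\eta^\alpha$ on $K$, where $\alpha=e^{-Ct}/\log(8e\tilde m/\mu)$.*

*Proof.* (i) Some unit subinterval contains a compact set $E$ of length at least $\mu/2$ on which $|F|\le\eta$. Translate that subinterval to $[-1/2,1/2]$, and put

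$$U(z)=\frac1{|E|}\int_E\log\frac{|1-sz|}{|z-s|}\,ds.$$

This function is continuous on the closed unit disc, harmonic off $E$, and zero on the unit circle. Rearranging $E$ into an interval shows that $U\le\log(4e/|E|)$. Also, $U\ge\log(5/4)$ for $|z|\le1/2$. The maximum principle gives

$$\log|F|\le\frac{U\log\eta}{\log(4e/|E|)}.$$

Hence $|F|\le\eta^{c/\log(8e/\mu)}$ on the unit subinterval. Slide the subinterval in steps of at most $1/2$ and repeat, taking $E$ to be the overlap. Each step multiplies the exponent by at least a fixed positive constant, and $2t$ steps reach any point.

(ii) Use polar coordinates at a point $x\in K$. Let $R_\omega$ be the length of the ray in direction $\omega$ inside $K$, and let $l_\omega$ be the length of its part on which $|F|\le\eta$. Then

$$\int R_\omega^{\tilde m-1}l_\omega\,d\omega\ge\mu|K|=\frac\mu{\tilde m}\int R_\omega^{\tilde m}\,d\omega.$$

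So some ray has $l_\omega/R_\omega\ge\mu/\tilde m$. Parametrize it by $[0,t]$ and apply (i). ∎

### 3. Mean squared error

*Proof of Theorem 6.* Apply Theorem 4 with $\beta=1/4$, and let $F=(h^*-f)/8$. Then $\Pr[|F|>\eta]\le1/4$. The extensions of $F$ from (A1) and from Lemma 4 are bounded by $1$.

Let $I$ be the set of coordinates at sites within distance $C\log(1/\epsilon)$ of $u$, so that $\tilde m=|I|=\mathcal O(\log^d(1/\epsilon))$. By Lemma 1(i), changing the other coordinates alters $h^*-f$ by at most $\sqrt\epsilon/4$. By independence and averaging, we can fix the other coordinates so that $F$, as a function of $x_I$, still satisfies $\Pr[|F|>\eta]\le1/4$.

Partition $[-1,1]^I$ into boxes of side $1/\tilde m$. Call a box *good* if $|F|\le\eta$ has conditional probability at least $1/2$ in it. By Markov's inequality, the good boxes have total probability at least $1/2$. Each box has $\ell_1$-diameter $1$, so the density varies on it by a factor of at most $e^G$. Lemma 5(ii) gives

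$$|F|\le\eta_1:=\eta^{c/\log(2\tilde m)}\quad\text{on every good box.}$$

Let $\vartheta=\arccos x_I$. Its law is a product of densities proportional to $g_j(\cos\vec\vartheta_j)\prod_a\sin\vartheta_{j,a}$. Since $(-\log\sin)''\ge1$, the bound (A3) applies. Except with probability $\epsilon/8$, the point $\vartheta$ is therefore within Euclidean distance $t=C\sqrt{\log(1/\epsilon)}$ of the image of a good box.

That image is a box with sides between $1/\tilde m$ and $C/\sqrt{\tilde m}$. It has diameter at most $C$, and it contains the ball of radius $1/(2\tilde m)$ about its center. The segment from $\vartheta$ to that center has length at most $t+C$, and $|F|\le\eta_1$ on a fraction at least $c/(\tilde mt)$ of it. Lemmas 4 and 5(i) now give

$$|F(x_I)|\le\eta^\alpha,\qquad\alpha=e^{-C\sqrt{\log(1/\epsilon)}}.$$

Choose $\log(1/\eta)=\alpha^{-1}\log(32/\sqrt\epsilon)$. Then $|h^*-f|\le\sqrt\epsilon/2$ outside an event of probability $\epsilon/8$. Since $|h^*-f|\le2$ everywhere, the mean squared error is at most $\epsilon$. Theorem 4 gives the stated $N$. ∎

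### 4. Unknown observables

*Proof of the upper bound in Theorem 7.* Let $f\in\mathcal F_u$ and $f'\in\mathcal F_{u'}$ satisfy $\sup|f'-f|>\epsilon$. Let $I$ be the set of coordinates within distance $C\log(1/\epsilon)$ of $u$ or $u'$. By Lemma 1(i), for every value of the other coordinates, the modulus of $F=(f'-f)/8$ reaches $\epsilon/16$ on $[-1,1]^I$.

Let $\mu$ be the fraction of this cube on which $|F|\le\eta$. Lemma 5(ii) gives

$$\epsilon/16\le\eta^{c_\epsilon/\log(8e|I|/\mu)},\qquad\text{and hence}\qquad\mu\le8e|I|\,\eta^{c'_\epsilon}.$$

The density of $x_I$ is bounded in terms of $\epsilon$ alone. So there is $b=b(\epsilon)\in(0,1]$ such that, whenever $\eta$ is small enough in terms of $\epsilon$,

$$\Pr_{x\sim\mathcal D}[|f'(x)-f(x)|\le3\eta]\le\eta^b.$$

Put $\eta=e^{-k}$ with $k=\log^{1/(d+1)}(n/\delta)+k_0$, and let $N=\lceil C_\epsilon k^d\rceil$. Apply Lemma 3 at each site $u'$, with $\kappa=\eta^b$ and $M=\lceil N/\kappa\rceil$. If $k_0$ is large in terms of $\epsilon$ and $C_\epsilon$, then $N\le e^k$, $L\le Ck$ and $s/M\le3\kappa\le e^{-bk/2}$. The total failure probability is at most

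$$2n\exp\big(Ck^{d+1}-bkN/2\big).$$

Here $C$ does not depend on $C_\epsilon$, so this is at most $\delta$ for $C_\epsilon=2(C+2)/b$. ∎

## Appendix D: Lower bounds

### 1. A bound particle

Let $\hat n_j=|1\rangle\langle1|_j$ and $J=1/(32d)$. Consider

$$H_v=\sum_jv_j(\hat n_j-\tfrac12)-J\sum_{\langle jk\rangle}(\sigma_j^+\sigma_k^-+\sigma_j^-\sigma_k^+),$$

where $|v_u+1|\le1/16$ and $|v_j-1|\le1/16$ for $j\ne u$. Let $\Phi(v)$ be the ground state expectation of $\hat n_u$.

**Lemma 6.** *$H_v$ has a unique ground state and a gap of at least $1/2$. The first and second partial derivatives of $\Phi$ are bounded. Moreover, $\partial_u\Phi\le-c$, and $\partial_j\Phi\ge e^{-C|j-u|}$ for $j\ne u$.*

*Proof.* Particle number is conserved. Measure energies from the empty state. The one-particle matrix is within $1/8$ of $\operatorname{diag}(-1,1,\dots,1)$. So its lowest eigenvalue $E$ lies in $[-9/8,-7/8]$, and its other eigenvalues are at least $7/8$. Since $\sigma_j^+\sigma_k^-+\sigma_j^-\sigma_k^+\le\hat n_j+\hat n_k$, states with two or more particles have energy at least $-1/4$. This proves the gap. The derivatives are bounded by (A1) and Cauchy's estimate.

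Let $h'$ be the one-particle matrix with site $u$ deleted, and put $\Gamma=(h'-E)^{-1}$. The ground state is proportional to $(1,\xi)$ with $\xi=J\Gamma\mathbf a$, where $\mathbf a$ is the indicator of the neighbors of $u$. Thus $1/\Phi=1+\|\xi\|^2$.

We have $I/3\le\Gamma\le I$, so $\|\xi\|^2\le2dJ^2\le1/512$. Expanding $\Gamma$ in powers of the hopping shows that its entries are nonnegative and that $\xi_j\ge(J/3)^{d|j-u|}$. Using $\partial_uE=\Phi$ and $\partial_jE=\Phi\xi_j^2$, we obtain

$$\partial_u\|\xi\|^2=2\Phi\langle\xi,\Gamma\xi\rangle\ge c,$$

$$\partial_j\|\xi\|^2=-2\xi_j(\Gamma\xi)_j+2\Phi\xi_j^2\langle\xi,\Gamma\xi\rangle\le-\xi_j^2/2.$$

The remaining claims follow. ∎

We use one parameter $x_j$ per site. For $K<n$, take the $K$ sites other than $u$ that are closest to $u$. They lie within distance $\mathcal O(K^{1/d})$ of $u$. Set $v_j=1+\theta_jx_j$ on these sites, where $|\theta_j|\le1/16$. Set $v_u=-1+x_u/16$, and $v_j=1$ elsewhere. This defines functions $f_{u,\theta}\in\mathcal F_u$.

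### 2. Known and unknown observables

The next lemma is the standard argument of [24].

**Lemma 7.** *Suppose there are targets $f_\omega$, $\omega\in\{0,1\}^K$, and points $x^{(0)},\dots,x^{(K)}$ with the following properties. The value $f_\omega(x^{(0)})$ does not depend on $\omega$. For $j\ge1$, the value $f_\omega(x^{(j)})$ depends only on $\omega_j$, and its two possibilities differ by more than $6\eta$. Then, for $\beta\le1/8$, achieving (1) with probability $2/3$ requires $N>K/(160\beta)$.*

*Proof.* Give each $x^{(j)}$ with $j\ge1$ probability $8\beta/K$, and give the rest to $x^{(0)}$. Draw $\omega$ uniformly. If $N\le K/(160\beta)$, then by Markov's inequality at least $K/2$ of the points are unseen with probability at least $9/10$. Their bits remain independent and uniform. So, with conditional probability at least $1/2$, the learner errs by more than $3\eta$ on at least half of them. These errors have mass at least $2\beta$. The failure probability is thus at least $9/20$. ∎

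*Proof of the lower bound in Theorem 4.* Take $\theta=\omega/16$ and $x^{(0)}=0$. Let $x^{(j)}$ be the coordinate vector of the $j$th chosen site. By Lemma 6, the two values at $x^{(j)}$ differ by at least $e^{-CK^{1/d}}$. This exceeds $6\eta$ for $K=\lfloor c\log^d(1/\eta)\rfloor$, so Lemma 7 applies. ∎

*Proof of the lower bounds in Theorem 7.* We may assume $1\le N<n$. Take $K=N$, and let $w=e^{-CN^{1/d}}$ be a lower bound for $\partial_j\Phi$ on the chosen sites. Draw $u$ uniformly. Draw $\theta$ uniformly from $[-\theta_0,\theta_0]^N$, where $\theta_0=c_1w/N^4$ and $c_1$ is a small constant.

*An accurate predictor identifies $u$.* By Lemma 6, $|\mathbb E[f_{u,\theta}(x)x_u]|\ge c_2$ for a constant $c_2>0$. For $j\ne u$, we have $|\mathbb E[f_{u,\theta}(x)x_j]|\le C\theta_0\le c_2/3$. Hence, if the mean squared error of $h^*$ is below $c_2^2/9$, then $u$ is the unique maximizer of $|\mathbb E[h^*(x)x_j]|$.

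*The labels have a bounded density.* Fix $u$, and consider the map from $\theta$ to the exact label vector $y\in[0,1]^N$. At $\theta=0$ its Jacobian has entries $x_{\ell,j}\,\partial_j\Phi$, where the second factor depends only on $x_{\ell,u}$. Given the values $x_{\ell,u}$, these entries are independent and have densities at most $1/(2w)$.

A unit vector orthogonal to all rows but one has a coordinate of size at least $N^{-1/2}$. So the remaining row is within distance $t$ of the span of the others with probability at most $t\sqrt N/w$. Take $t=w/(10N^{3/2})$. With probability at least $9/10$ over the training points, all $N$ distances exceed $t$. The least singular value is then at least $s=t/\sqrt N$.

On the cube of $\theta$, the Jacobian changes in operator norm by at most $CN^2\theta_0\le s/2$. On the event above, the map is therefore injective, and its determinant has modulus at least $(s/2)^N$. The conditional density of $y$ is at most

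$$(\theta_0s)^{-N}\le\exp(CN^{1+1/d}).$$

*Conclusion.* Fix the training points and the learner's internal randomness. The sets of labels that lead to the different guesses $\hat u$ are disjoint subsets of $[0,1]^N$, so their volumes sum to at most $1$. Averaging over $u$ gives

$$\Pr[\hat u=u]\le\frac1{10}+\frac{\exp(CN^{1+1/d})}n.$$

Success probability $2/3$ therefore requires $N\ge c(\log n)^{d/(d+1)}$.

If the labels are rounded to multiples of $\eta$, there are at most $(2+1/\eta)^N$ label vectors. Then $\Pr[\hat u=u]\le(2+1/\eta)^N/n$, which proves the last claim. ∎

### 3. Necessity of the assumptions

*Proof of Proposition 1.* Confine the particle of Lemma 6 to a path that starts at $u$, runs $R$ steps along a row, and returns along the row below. The path ends at a neighbor $u'$ of $u$. Set $v_u=-1$ and $v_j=1$ elsewhere on the path, and allow hopping only along the path.

Multiply the hopping amplitude on the $j$th upper edge by $(1-x_j+ix_jZ_j)/3$, and the reverse amplitude by its adjoint. Here $Z_j$ acts on an auxiliary qubit above that edge. In each sector $Z=s\in\{\pm1\}^R$, the multipliers have moduli at most $1$ that do not depend on $s$. Their phases can be gauged away. So all sectors have the same spectrum, with a gap of at least $1/2$.

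Let $O=\sigma_u^+\sigma_{u'}^-+\sigma_u^-\sigma_{u'}^+$. For $x\in\{0,1\}^R$ of even weight $|x|$, its expectation in sector $s$ is

$$(-1)^{|x|/2}\,b_R\,s^x,\qquad s^x=\prod_js_j^{x_j}.$$

Here $b_R$ does not depend on $x$ or $s$, and $b_R\ge e^{-CR}$ by the expansion used in Lemma 6.

Above the auxiliary row, lay out a planar Boolean circuit [25] with $2R$ free input bits and output $s$. Enforce its wires and gates by local diagonal penalties, and pin all unused qubits. These terms commute with the particle Hamiltonian, and the ground space has one state for each input. In $\rho(x)$, the string $s$ therefore has the output distribution of the circuit.

For large $n$, this can be any distribution whose probabilities are multiples of $4^{-R}$. Choose

$$\Pr[s]=2^{-R}+4^{-R}\sum_x\omega_xs^x,\qquad\omega_x\in\{0,1\},$$

where the sum runs over nonzero $x$ of even weight. Then $f(0)=b_R$, and $f(x)=(-1)^{|x|/2}b_R2^{-R}\omega_x$ at each of these $2^{R-1}-1$ points. Lemma 7 applies with $R=\lfloor c\log(1/\eta)\rfloor$. ∎

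Finally, Lemma 7 shows that the other two restrictions are needed.

- **Lipschitz terms.** The single term $-(\cos\phi(x)Z+\sin\phi(x)X)/2$ with $O=X$ gives $f=\sin\phi$, for an arbitrary $1$-Lipschitz function $\phi$. Disjoint bumps in $\phi$ give $K=\Omega(1/\eta)$.
- **Sums of observables.** The terms $-(Z_j+\omega_jx_jX_j)/2$ with $O=K^{-1}\sum_{j\le K}X_j$ give the value $\omega_j/(\sqrt2K)$ at the $j$th coordinate vector. This again allows $K=\Omega(1/\eta)$.
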